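# Finite Optimality Conditions for the First Arrival Target Distribution Function in Discrete Time

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

A controlled system that will be run only once is poorly described by its mean return. The operator of a machine or a reservoir wants the output collected before failure to exceed a required level with the greatest probability, and that level is often not known in advance. The ideal policy maximizes this probability at all levels simultaneously. Such a policy need not exist, and a computation can inspect only a bounded range of levels. It is therefore important to know when the computation may stop.

Threshold probability criteria for Markov decision processes have been studied for discounted rewards [2, 3], for undiscounted rewards with a target set [1, 4], and for semi-Markov models [5]. Yu, Lin, and Yan [1, Theorems 10 and 12] proved that a policy optimal at all levels exists exactly when, in every state, the optimal action sets of all levels have a common element. On the evidence of random trials, they conjectured that for finite systems the first several of these sets suffice [1, Section 7]. Some finite number of them always suffices, because a decreasing sequence of finite sets becomes constant. The real question is how many are needed.

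The closest results known to us concern time horizons and linear recurrences. References [6, 7] compare the tails of hitting times by spectral methods. In particular, [7] computes, for generic systems, a horizon beyond which one stationary policy outperforms another. Reference [8] treats the instances of the Positivity Problem for linear recurrences that are stable under perturbation. References [9–12] reduce the Positivity Problem to questions about Markov chains and decision processes. With incommensurable rewards, however, the objective functions are no longer described by the powers of a matrix, and their jumps become arbitrarily close together.

In this paper, the question is answered in three parts, for finite state space and action space.

I. Suppose a stationary policy makes the nontarget states communicate and is optimal up to level $2l$. If it beats the other actions on $[l,2l]$ by an explicit margin, exponentially small in $l$, then it is optimal at all levels. Without the margin, it is optimal at all levels for an exponentially close transition law. The rewards may be arbitrary positive reals, and only an upper bound on them enters the estimate. For every reward function, the resulting test terminates for almost every transition law. For uniformly random laws it succeeds, with high probability, at a level polynomial in the size of the system.

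II. For rational rewards and probabilities, the existence problem is equivalent to the Positivity Problem.

III. For real rewards, exceptional laws cannot be avoided. There is one segment of strictly positive transition laws on which, by the choice of a single reward parameter, the laws admitting an optimal policy can be made to form any prescribed closed set. For one computable choice of the parameter, existence is undecidable on the rational points of the segment, and the number of optimal action sets needed has no computable bound.

Part I starts from the classical exponential change of measure and regeneration [15]. The additional observation is that all states obey nearly the same scalar renewal equation, so no rate of convergence in the renewal theorem is needed. The hardness in Part II adapts the known encoding of a signed quantity as the difference between two states; see [9, 12]. Part III uses the row and column summation identity for Hecke–Mahler series [16]. The use of a recurrence sequence to detect close returns of a rotation follows [13].

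The model is described in Section 2. The behavior of the objective functions at high levels is studied in Section 3, and the finite optimality conditions are derived in Section 4. Rational systems are treated in Section 5 and the exceptional laws in Section 6. Two examples in Section 7 show the role of the hypotheses.

## 2. MODEL DESCRIPTION

The finite *state space* $S$ is divided into a *target set* $S_0$ and a *nontarget set* $S_1$, both nonempty. In state $i\in S_1$, an action $a$ is chosen from a finite set $A(i)$, the *running reward* $r(i,a)>0$ is earned, and the system moves to $j$ with probability $q(j\mid i,a)$. On arrival at $j\in S_0$, the *exit reward* $e(j)\ge0$ is earned and the process stops. Let $B$ be an upper bound for all rewards. Let $W$ be the total return, which is $+\infty$ if the target is never reached.

For a policy $\pi$, possibly randomized and history dependent, put
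$$V_i(\pi,x)=P_\pi\{W>x\mid\text{initial state }i\},\qquad V_i^*(x)=\sup_\pi V_i(\pi,x).$$
Both functions equal $1$ for $x<0$. For $i\in S_0$ they equal $I(e(i)>x)$, where $I$ is the indicator function. The optimality equation [1, Theorem 8] is
$$V_i^*(x)=\max_{a\in A(i)}\sum_{j\in S}q(j\mid i,a)V_j^*(x-r(i,a)),\qquad i\in S_1. \tag{1}$$
The maximizers form the *optimal action set* $A_i^*(x)$. On a bounded interval, this set changes at only finitely many levels.

Let $F$ be the set of decision functions $f$, where $f(i)\in A(i)$. Each is identified with the stationary policy it defines. Let $F(l)$ consist of those $f$ with $V_i(f,x)=V_i^*(x)$ for all $i$ and all $x\le l$, and put $F(\infty)=\bigcap_lF(l)$. A policy attaining $V_i^*(x)$ for all $i$ and $x$ is *complete stochastic order optimal*, or *completely optimal* for short. By [1, Theorem 10] and its proof, such a policy exists if and only if $F(\infty)\ne\varnothing$, and
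$$F(l)=\prod_{i\in S_1}\ \bigcap_{0\le x\le l}A_i^*(x). \tag{2}$$
The *determining level* of the system is the finite number
$$l^*=\inf\{l\ge0:F(l)=F(\infty)\}.$$

For $f\in F$, $i\in S_1$, and $a\in A(i)$, write
$$V_i^a(f,x)=\sum_{j\in S}q(j\mid i,a)V_j(f,x-r(i,a)).$$
The Markov property gives $V_i^{f(i)}(f,x)=V_i(f,x)$ for every real $x$.

THEOREM 1. *For $0\le l\le\infty$, we have $f\in F(l)$ if and only if $V_i^a(f,x)\le V_i(f,x)$ for all $i\in S_1$, $a\in A(i)$, and real $x\le l$.*

*Proof.* Necessity follows from (1). Conversely, the inequalities say that $V(f,\cdot)$ satisfies (1) up to level $l$. It agrees with $V^*$ at negative levels and on $S_0$. Induction over intervals of length $\min r$ shows that the two agree up to $l$. ∎

Let $d\ge1$ be an integer and let $0<\eta\le1/2$. We call $f$ *$(d,\eta)$-connected* if, for all $i,j\in S_1$, the process started at $i$ under $f$ visits $j$ at one of the stages $1,\dots,d$ with probability at least $\eta$. Such $d$ and $\eta$ exist whenever the transition matrix of $f$ on $S_1$ is irreducible and nonzero. If all transition probabilities are at least $\eta$, then every $f$ is $(1,\eta)$-connected.

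## 3. PROPERTIES OF THE OBJECTIVE FUNCTIONS AT HIGH LEVELS

In this section, $f$ is a fixed $(d,\eta)$-connected decision function. We write
$$V_i(x)=V_i(f,x),\quad r_i=r(i,f(i)),\quad R=\max_{i\in S_1}r_i,\quad \gamma=\frac{\eta^2}{2dR}.$$
The point of the next theorem is that the random variable $\xi$ does not depend on the state.

THEOREM 2. *There are numbers $\theta\ge0$, $h_i>0$, and $0<U_m\le U_M\le\eta^{-4}U_m$, functions $U_i:\mathbb R\to[U_m,U_M]$, and a random variable $\xi\ge R$ such that, for every $i\in S_1$,*
$$V_i(x)=h_ie^{-\theta x}U_i(x),\qquad x\ge B; \tag{3}$$
$$P\{\xi>u\}\le2e^{-\gamma u},\qquad u\ge0; \tag{4}$$
$$|U_i(x)-EU_i(x-\xi)|\le6U_Me^{-\gamma(x-2B)},\qquad x\in\mathbb R. \tag{5}$$

*Proof.* Let $Q_{ij}=q(j\mid i,f(i))$ for $i,j\in S_1$. This matrix is irreducible, with spectral radius in $(0,1]$. The spectral radius of $(e^{\theta r_i}Q_{ij})$ is continuous in $\theta$ and tends to infinity, so it equals $1$ for some $\theta\ge0$. Let $h$ be a positive right eigenvector for this eigenvalue. Then
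$$P_{ij}=e^{\theta r_i}Q_{ij}h_j/h_i$$
is a stochastic matrix on $S_1$. Fix a state $o$ with $r_o=R$.

A path from $i$ to $j$ that earns $w$ has $P$-probability equal to $e^{\theta w}h_j/h_i$ times its $Q$-probability. Sum over the paths from $i$ that end at their first visit to $j$ after stage $0$ and have length at most $d$. Their total $P$-probability is at most $1$ and at least $e^{\theta r_i}\eta h_j/h_i$. Hence
$$h_j/h_i\le\eta^{-1},\qquad e^{\theta R}\le\eta^{-1}, \tag{6}$$
the second inequality coming from $i=j=o$. It also follows that the $P$-chain, from any state, visits $o$ within $d$ stages with probability at least $\eta^2$.

From any $j\in S_1$, the original process visits $o$ and afterwards $i$ with probability at least $\eta^2$. It earns at least $R$ on the way. Thus
$$V_j(x')\ge\eta^2V_i(x)\qquad\text{whenever }x\ge x'-R. \tag{7}$$
In particular, every $V_j$ with $j\in S_1$ is strictly positive.

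Define $U_i$ on $[B,\infty)$ by (3). Let $U_m$ and $U_M$ be the infimum and supremum of $U_i(x)$ over $i\in S_1$ and $x\in[B,B+R]$. By (6) and (7), $0<U_m\le U_M\le\eta^{-4}U_m$. For $x\ge B+R$, the exit terms in the recursion for $V_i$ vanish, and so
$$U_i(x)=\sum_{j\in S_1}P_{ij}U_j(x-r_i). \tag{8}$$
By induction, $U_m\le U_i\le U_M$ on $[B,\infty)$. Put $U_i(x)=U_m$ for $x<B$.

Let $\xi_i$ be the reward earned by the $P$-chain from $i$ until its first visit to $o$ after stage $0$. Let $\xi$ be a copy of $\xi_o$, independent of $\xi_i$. Then $\xi\ge R$. Each stage earns at most $R$, so for $u\ge0$,
$$P\{\xi_i>u\}\le(1-\eta^2)^{\lfloor u/(dR)\rfloor}\le\tfrac32e^{-2\gamma u}.$$
This gives (4), and also
$$P\{\xi_i+\xi>u\}\le3e^{-\gamma u}\qquad\text{for all real }u. \tag{9}$$

Run the $P$-chain from $i$, starting at level $x$ and subtracting each reward from the level. By (8), the value of $U$ is a bounded martingale until the level first falls below $2B$. Stop at that time or at the first visit to $o$ after stage $0$, whichever is earlier. Unless $\xi_i>x-2B$, the stopped value is $U_o(x-\xi_i)$. Therefore, for every real $x$,
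$$|U_i(x)-EU_o(x-\xi_i)|\le U_MP\{\xi_i>x-2B\}. \tag{10}$$
Stopping at the second visit to $o$ instead gives
$$|U_i(x)-EU_o(x-\xi_i-\xi)|\le U_MP\{\xi_i+\xi>x-2B\}.$$
On the other hand, applying (10) at $x-\xi$ and averaging gives
$$|EU_i(x-\xi)-EU_o(x-\xi-\xi_i)|\le U_MP\{\xi_i+\xi>x-2B\}.$$
The last two inequalities and (9) prove (5). ∎

Define the *comparison ratio* and the *tolerance* by
$$H_{i,a}(f,x)=\frac{V_i^a(f,x)}{V_i(f,x)},\qquad \delta(l)=40\,d\,\eta^{-6}\exp\Big(-\frac{\eta^2l}{2dB}\Big). \tag{11}$$
The values of the ratio on one interval control its values at all higher levels.

THEOREM 3. *If $f$ is $(d,\eta)$-connected and $l\ge3B$, then for all $i\in S_1$ and $a\in A(i)$,*
$$(1-\delta(l))\,H_{i,a}(f,x)\le\max_{l\le y\le2l}H_{i,a}(f,y),\qquad x>2l. \tag{12}$$

*Proof.* Put $r=r(i,a)$, $c_j=q(j\mid i,a)e^{\theta r}h_j/h_i$ for $j\in S_1$, and $c=\sum_jc_j$. If $c=0$, the ratio vanishes from level $2B$ on, and there is nothing to prove. Otherwise let
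$$Z(y)=c^{-1}\sum_{j\in S_1}c_jU_j(y-r).$$
For $y\ge2B$, we have $H_{i,a}(f,y)=cZ(y)/U_i(y)$. Let $\varphi$ be either $Z$ or $U_i$. It takes values in $[U_m,U_M]$. By (5) and $l\ge3B$,
$$|\varphi(y)-E\varphi(y-\xi)|\le6U_Me^{-\gamma(y-l)}. \tag{13}$$

Fix $x>2l$. Let $X_0=x$, and obtain $X_{k+1}$ from $X_k$ by subtracting an independent copy of $\xi$. Let $\tau$ be the first $k$ with $X_k\le2l$. Every step is at least $R$, so $\tau$ is bounded and
$$\sum_{k<\tau}e^{-\gamma(X_k-l)}\le\kappa:=\frac{e^{-\gamma l}}{1-e^{-\gamma R}}.$$
Summing (13) along the walk gives $|\varphi(x)-E\varphi(X_\tau)|\le6U_M\kappa$. Summing (4), with $u=X_k-l$, gives $P\{X_\tau<l\}\le2\kappa$. Thus $\bar\varphi=E[\varphi(X_\tau)I(X_\tau\ge l)]$ satisfies
$$|\varphi(x)-\bar\varphi|\le8U_M\kappa\le\varepsilon\varphi(x),\qquad\text{where }\varepsilon=8\eta^{-4}\kappa.$$

Let $H$ be the right side of (12). Since $cZ\le HU_i$ on $[l,2l]$,
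$$(1-\varepsilon)cZ(x)\le c\bar Z\le H\bar U_i\le(1+\varepsilon)HU_i(x).$$
It follows that $(1-2\varepsilon)H_{i,a}(f,x)\le H$. Finally, $\gamma R=\eta^2/(2d)\le1/8$, so $(1-e^{-\gamma R})^{-1}\le\frac52d\eta^{-2}$. As $R\le B$, we obtain $2\varepsilon\le\delta(l)$. ∎

## 4. THE FINITE OPTIMALITY CONDITIONS

For a connected $f$, define its *margin* by
$$m_f(l)=1-\max\{H_{i,a}(f,x):i\in S_1,\ a\ne f(i),\ l\le x\le2l\},$$
where an empty maximum is $0$. The ratios are step functions, so this is a maximum of finitely many numbers.

THEOREM 4. *Let $l\ge3B$ and $\delta(l)<1$. Let $f\in F(2l)$ be $(d,\eta)$-connected.*

I. *If $m_f(l)\ge\delta(l)$, then $f$ is completely optimal.*

II. *Whatever its margin, $f$ is completely optimal in a system with the same rewards whose transition probabilities differ from $q$ by at most $\delta(l)$.*

*Proof.* I. For $a\ne f(i)$ and $x>2l$, Theorem 3 gives
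$$(1-\delta(l))H_{i,a}(f,x)\le1-m_f(l)\le1-\delta(l).$$
Thus $H_{i,a}(f,x)\le1$, and Theorem 1 applies.

II. Let $j_0$ be a target state with the least exit reward. For each $a\ne f(i)$, multiply $q(\cdot\mid i,a)$ by $1-\delta(l)$ and give the remaining mass to $j_0$. This leaves $V(f,\cdot)$ unchanged. It does not increase $V_i^a(f,x)$, because $W\ge e(j_0)$ from every state. For $x>2l$ and $a\ne f(i)$, it multiplies $V_i^a(f,x)$ by $1-\delta(l)$. The right side of (12) is at most $1$, so the inequalities of Theorem 1 now hold at every level. ∎

COROLLARY 4.1. *Let $l\ge3B$ and $\delta(l)<1$. Suppose every $f\in F(2l)$ is $(d,\eta)$-connected and has $m_f(l)\ge\delta(l)$. Then $F(\infty)=F(2l)$. In particular, a completely optimal policy exists if and only if*
$$\bigcap_{0\le x\le2l}A_i^*(x)\ne\varnothing\qquad\text{for every }i\in S_1.$$

When these hypotheses hold, we say that the system *passes the test at $l$*. For $f\in F(2l)$, the margin is computed from the value functions up to level $2l$. The test is therefore a stopping rule for the algorithm of [1, Section 6].

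COROLLARY 4.2. *Suppose every $f\in F(\infty)$ is $(d,\eta)$-connected and satisfies*
$$\limsup_{x\to\infty}H_{i,a}(f,x)\ne1,\qquad i\in S_1,\ a\ne f(i). \tag{14}$$
*Then the system passes the test at every sufficiently large $l$.*

*Proof.* For large $l$ we have $F(2l)=F(\infty)$. For $f$ in this set the ratios are at most $1$, so their upper limits in (14) are less than $1$. The margins are then bounded away from $0$ for large $l$, while $\delta(l)\to0$. ∎

The next theorem gives a level that can be written down before the transition law is known. Let $n_A=\sum_{i\in S_1}|A(i)|$, and note that $\log|F|\le n_A$.

THEOREM 5. *Fix the states, the actions, and any rewards bounded by $B$. Let the rows $q(\cdot\mid i,a)$ be independent and uniformly distributed on the probability simplex over $S$.*

I. *With probability $1$, the system passes the test at every sufficiently large $l$, with $d=1$ and $\eta$ the least transition probability.*

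II. *For $0<\varepsilon<1$, put*
$$\eta=\frac{\varepsilon}{2n_A|S|^2},\qquad l=2B\eta^{-2}\log\big(|F|\eta^{-9}\big).$$
*With probability at least $1-\varepsilon$, the system passes the test at $l$ with $d=1$, and hence $l^*\le2l$.*

*Proof.* Fix $f$, $i$, and $a\ne f(i)$. Let $\sigma=\sum_{j\in S_1}q(j\mid i,a)$. It has the beta density
$$(|S|-1)\binom{|S|-2}{|S_1|-1}\sigma^{|S_1|-1}(1-\sigma)^{|S_0|-1}\le|S|.$$
It is independent of the other rows and of the vector $(q(j\mid i,a)/\sigma)_{j\in S_1}$. Condition on those quantities. For $x\ge2B$, the ratio $H_{i,a}(f,x)$ is then $\sigma$ times a fixed function of $x$.

I. At most one value of $\sigma$ violates (14). Almost surely all transition probabilities are positive, so Corollary 4.2 applies.

II. Here $\eta\le1/8$, $l\ge3B$, and $\delta(l)=40\eta^3/|F|<1$. The values $\sigma\in[0,1]$ for which
$$1-\delta(l)<\max_{l\le x\le2l}H_{i,a}(f,x)\le1 \tag{15}$$
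lie in an interval of length at most $\delta(l)$. The probability that (15) holds for some $f$, $i$, and $a\ne f(i)$ is thus at most
$$|F|\,n_A|S|\,\delta(l)=40n_A|S|\eta^3\le\varepsilon/2.$$
Each transition probability is below $\eta$ with probability at most $|S|\eta$. The probability that this happens for some entry is at most $n_A|S|^2\eta=\varepsilon/2$. Outside these two events, every $f$ is $(1,\eta)$-connected, and every $f\in F(2l)$ has margin at least $\delta(l)$. ∎

## 5. OPTIMIZATION FOR RATIONAL SYSTEM PARAMETERS

To study the remaining systems, we need a way to prescribe the difference between two actions.

A *signed system* has the following data:

- a finite set $J$, rewards $r_j>0$ for $j\in J$, and a row vector $\lambda$ indexed by $J$;
- a matrix $M$ with $\|M\|:=\max_j\sum_k|M_{jk}|<1$;
- functions $b_j$, each a linear combination of indicators $I(e\le x<e')$, where $e<e'$ belong to a finite set $E\subset[0,\infty)$.

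There are unique functions $X_j$, vanishing for $x<0$, such that
$$X_j(x)=\sum_kM_{jk}X_k(x-r_j)+b_j(x-r_j). \tag{16}$$
The *output* is $X=\sum_j\lambda_jX_j$. A sum of outputs is again an output, obtained from the disjoint union of the systems.

THEOREM 6. *For every signed system, there is a decision system with strictly positive transition probabilities and exactly two decision functions $f_+,f_-$ such that, for $0\le l\le\infty$,*
$$f_\pm\in F(l)\iff\pm X(x-1)\ge0\ \text{ for all real }x\le l.$$
*Its running rewards are $1$ and the $r_j$, and its exit rewards are the elements of $E$. Its transition law depends only on $\lambda$, $M$, and the coefficients of the $b_j$, and is rational when they are. If $M$ is fixed while $\lambda$ and these coefficients are affine in $p\in[0,1]$, then the law can be taken affine in $p$.*

*Proof.* Write $b_j(x)=\sum_{e\in E}b_{je}I(e>x)$, where $\sum_eb_{je}=0$. Take one target state for each $e\in E$. For each $j\in J$, take two states $j^+,j^-$, each with one action and reward $r_j$. Add a state $*$ with two actions $+,-$, both with reward $1$. Let $c>0$ be small and rational, and let $\sigma,\sigma'$ denote signs.

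From $j^\sigma$, give every state the mass $(1-\sum_k|M_{jk}|)/|S|$. Add $|M_{jk}|$ to $k^\sigma$ if $M_{jk}\ge0$, and to $k^{-\sigma}$ otherwise. Add $\sigma cb_{je}$ to the target state $e$.

From $*$ under action $\sigma$, give every state the mass $1/|S|$, and add $\sigma\sigma'c\lambda_k$ to $k^{\sigma'}$.

All rows sum to $1$. They are positive for small $c$, and in the affine case one $c$ serves all $p\in[0,1]$.

Under either decision function $f$, the differences $V_{j^+}(f,\cdot)-V_{j^-}(f,\cdot)$ vanish for $x<0$ and satisfy (16) with $2cb_j$ in place of $b_j$. They therefore equal $2cX_j$, and
$$V_*^+(f,x)-V_*^-(f,x)=4c^2X(x-1). \tag{17}$$
Theorem 1 completes the proof. ∎

Two kinds of output will be used. Let $u_n=\lambda M^nb$, where $b$ is a column vector and $\|M\|\le1/2$.

First, take unit rewards and the functions $b_jI(t_0\le x<1)$, where $0\le t_0<1$. Then
$$X(x+1)=\sum_{n\ge0}u_nI(t_0\le x-n<1). \tag{18}$$

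Second, start from this system with $t_0=0$. Adjoin a copy $J'$ of $J$, with reward $\rho>0$ and zero functions $b_j$. Use the block $M^3$ both from $J'$ to $J'$ and from $J'$ to $J$. The new absolute row sums are at most $1/4$. With $\lambda$ placed on $J'$, the output satisfies
$$X(x+1)=\sum_{k\ge1}\sum_{n\ge0}u_{n+3k}I(0\le x-n-k\rho<1). \tag{19}$$

The *Positivity Problem* asks, for rational $\lambda,M,b$, whether $\lambda M^nb\ge0$ for all $n\ge0$. Sequences of this form are exactly those whose generating functions are rational over $\mathbb Q$.

THEOREM 7. *Consider finite systems with rational rewards and transition probabilities.*

I. *The existence of a completely optimal policy and the Positivity Problem are many-one reducible to each other. This remains true for systems with unit running rewards and strictly positive transition probabilities.*

II. *The determining level has an upper bound computable from the system if and only if the Positivity Problem is decidable.*

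*Proof.* I. Scale the rewards to integers, so that only integer levels matter. For $f\in F$, let $Q_f(z)$ have entries $z^{r(i,f(i))}q(j\mid i,f(i))$, where $i,j\in S_1$. Let $v(z)$ have entries $\sum_{n\ge0}V_i(f,n)z^n$. By the recursion for $V(f,\cdot)$, the vector $(\mathrm{Id}-Q_f(z))v(z)$ has polynomial entries, which can be computed. Thus $v$ is a computable vector of rational functions.

Choose $f$ maximizing the rational number $\sum_iv_i(1/2)$. Since $V(f,\cdot)\le V^*$, this $f$ is completely optimal if any decision function is. Interleave the finitely many sequences $V_i(f,n)-V_i^a(f,n)$. The result has a rational generating function. By Theorem 1, it is nonnegative exactly when $f\in F(\infty)$.

Conversely, take an instance of the Positivity Problem. Prefix a term $1$, and scale the matrix by a positive rational so that $\|M\|\le1/2$. Neither operation changes the answer. Apply Theorem 6 to (18) with $t_0=0$. The first term excludes $f_-$, and $f_+$ is completely optimal exactly when the sequence is nonnegative.

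II. Each $F(l)$ with rational $l$ is computable. A computable bound for $l^*$ therefore decides existence, and hence the Positivity Problem. Conversely, an algorithm for that problem computes $F(\infty)$ by testing every $f$ as above. One then computes $F(1),F(2),\dots$ until $F(\infty)$ appears. ∎

The preprint [14, Theorem 1.1], which also credits two concurrent proofs, asserts that positivity is decidable for integer recurrences whose characteristic polynomial has distinct roots. Granting that result, the proof above decides existence whenever $\det(\mathrm{Id}-Q_f(z))$ has no repeated root for the chosen $f$. Nothing else in this paper depends on [14].

## 6. THE TRANSITION LAWS ADMITTING AN OPTIMAL POLICY

Reference [1, Section 7] also asks for optimality conditions in terms of the system parameters. For fixed rewards and fixed $x$, each inequality in Theorem 1 is polynomial in $q$. Since $F$ is finite, the laws admitting a completely optimal policy form a closed set. We now show that, along a segment of laws, no further restriction holds in general.

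THEOREM 8. *There are fixed finite state and action spaces, and strictly positive transition laws $q_p$, affine in $p\in[0,1]$ with rational coefficients, having the following properties. Only one state offers a choice, and it has two actions. The running rewards $1$, $2-\alpha$, $2-1/\alpha$ and the exit rewards $0$, $1-1/\alpha$, $1$ are assigned in a fixed way, where $\alpha\in(1,6/5)$ is a parameter.*

I. *For every closed set $C\subseteq[0,1]$, there is an $\alpha$ such that a completely optimal policy exists for $q_p$ if and only if $p\in C$.*

II. *There is a computable $\alpha$ for which existence, given a rational $p$, is undecidable. For this $\alpha$, the set $F(l)$ is computable from rational $p$ and $l$, but $l^*$ has no upper bound computable from $p$.*

*Proof.* Let $(p_\nu,\rho_\nu)$, $\nu\ge1$, be any sequence of rational pairs with $|p_\nu|\le1$ and $0<\rho_\nu\le1/2$. We construct laws $q_p$, independent of this sequence, and a number $\alpha$ such that
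$$|p-p_\nu|\ge2\rho_\nu\ \text{ for all }\nu\quad\Longrightarrow\quad F(\infty)\ne\varnothing, \tag{20}$$
$$|p-p_\nu|\le\rho_\nu\ \text{ for some }\nu\quad\Longrightarrow\quad F(\infty)=\varnothing. \tag{21}$$

*Step 1: The system.* Let $\mathbb T^2\subset\mathbb C^2$ be the group of pairs of complex numbers of modulus one. Write $\mathbf 1$ for its identity and $|\cdot|$ for the Euclidean norm. Put
$$\zeta=(\zeta_1,\zeta_2)=\Big(\frac{12+5\mathrm i}{13},\frac{4+3\mathrm i}5\Big)=\Big(\mathrm i\,\frac{3-2\mathrm i}{3+2\mathrm i},\ \mathrm i\,\frac{2-\mathrm i}{2+\mathrm i}\Big).$$
Unique factorization of Gaussian integers shows that $\zeta_1$ and $\zeta_2$ are multiplicatively independent. By Kronecker's theorem, for each integer $s\ge1$, every tail of the sequence $(\zeta^{gs})_{g\ge1}$ is dense in $\mathbb T^2$.

Define
$$\Phi(z)=(p-\operatorname{Re}z_1)^2+\operatorname{Re}z_2,\qquad u_n=4^{-n}\Phi(\zeta^n).$$
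On $\mathbb T^2$, we have
$$|\Phi(z)|\le5,\qquad|\Phi(z)-\Phi(z')|\le5|z-z'|,\qquad\Phi(z^{-1})=\Phi(z). \tag{22}$$
Moreover,
$$u_n=4^{-n}\big(p^2+\tfrac12-2p\operatorname{Re}\zeta_1^n+\tfrac12\operatorname{Re}\zeta_1^{2n}+\operatorname{Re}\zeta_2^n\big).$$
Hence $u_n=\lambda M^nb$, where $4M$ is block diagonal with two blocks $(1)$ and three rational rotation blocks. Thus $\|M\|\le1/2$. The vectors $\lambda$ and $b$ can be taken affine in $p$ with rational coefficients, the term $p^2$ being obtained as $p\cdot p$. The sequences
$$v_n=\sum_{s>n}u_s,\qquad Z_n=\sum_{m,k\ge1}u_{n+m+k}$$
have the same form, with $b$ replaced by $M(\mathrm{Id}-M)^{-1}b$ and $M^2(\mathrm{Id}-M)^{-2}b$, respectively.

Let $\alpha\in(1,6/5)$ be irrational, and put $t_0=1-1/\alpha$. For $\beta\in\{\alpha,1/\alpha\}$, let
$$T_\beta(x)=\sum_{k\ge1}\sum_{n\ge0}v_{n+3k}I\big(0\le x-n-k(2-\beta)<1\big).$$
Write $x\ge0$ as $N+t$, with $N$ an integer and $0\le t<1$. Define
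$$G(x)=4^{-N}\big(|\zeta^N-\mathbf 1|^2+2I(t\ge t_0)\big)+5\cdot8^{-N}+Z_N-T_\alpha(x)-T_{1/\alpha}(x),$$
and let $G(x)=0$ for $x<0$. Note that $|\zeta^N-\mathbf 1|^2=4-2\operatorname{Re}\zeta_1^N-2\operatorname{Re}\zeta_2^N$. Every term of $G$ therefore has the form (18) or (19).

Theorem 6 now supplies laws $q_p$ and rewards as in the statement, with $\alpha$ entering only through the rewards. The decision function $f_\pm$ is completely optimal exactly when $\pm G\ge0$ everywhere.

*Step 2: Cancellation outside a strip.* Consider
$$\widehat T_\beta(x)=\sum_{k\ge1}\ \sum_{m>x+k\beta}u_{m+k}=\sum_{k\ge1}v_{k+\lfloor x+k\beta\rfloor},$$
where $m$ runs over integers. The terms with $k(2-\beta)\le x$ add up to $T_\beta(x)$. The others have $k>N/2$. Since $|v_n|\le\frac534^{-n}$,
$$|\widehat T_\beta(x)-T_\beta(x)|\le\tfrac534^{-N}\sum_{k>N/2}4^{-k}\le\tfrac{20}98^{-N}. \tag{23}$$

Now $\widehat T_\alpha(N+t)$ is the sum of $u_{N+m+k}$ over the pairs $m,k\ge1$ with $m-k\alpha>t$. After exchanging the names $m$ and $k$, $\widehat T_{1/\alpha}(N+t)$ is the same sum over the pairs with $m-k\alpha<-\alpha t$. Subtracting both from $Z_N$ leaves the pairs with
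$$-\alpha t\le m-k\alpha\le t.$$

Put $\omega=1/(1+\alpha)$ and $s=m+k$. The last condition becomes $s\omega-k\in I_t$, where $I_t=[-\alpha\omega t,\omega t]$. This interval has length $t<1$, so $s$ determines $k$. Also, if $s\ge1$ and $s\omega-k\in I_t$, then $k\ge\omega(s-t)>0$ and $s-k\ge\alpha\omega(s-t)>0$. The remaining pairs thus correspond bijectively to the elements of
$$K(t)=\{s\ge1:s\omega\in I_t+\mathbb Z\}.$$
Together with (23), this yields
$$4^NG(N+t)=|\zeta^N-\mathbf 1|^2+2I(t\ge t_0)+\Psi_t(\zeta^N)+\varepsilon_{N,t}, \tag{24}$$
where
$$\Psi_t(z)=\sum_{s\in K(t)}4^{-s}\Phi(z\zeta^s),\qquad0\le\varepsilon_{N,t}\le10\cdot2^{-N}.$$

The set $K(0)$ is empty. Hence $G\ge0$ at the integers and $G(1)>0$, which excludes $f_-$. Since $|\Psi_t|\le5/3$, we also have $G(N+t)>0$ for $t\ge t_0$. Only the range $0<t<t_0$ remains.

*Step 3: The choice of $\alpha$.* Put $w_1=\zeta^2$ and $w_{2\nu}=\mathbf 1$. Let $w_{2\nu+1}\in\mathbb T^2$ have real parts $(p_\nu,-2\rho_\nu^2)$ and nonnegative imaginary parts. Then
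$$\Phi(w_1)\ge\tfrac7{25},\qquad\Phi(w_{2\nu})\ge1,\qquad\Phi(w_{2\nu+1})=(p-p_\nu)^2-2\rho_\nu^2. \tag{25}$$
Let $\mu_n=\min_{\nu\le n}\rho_\nu^2$, so that $\mu_n\le1/4$.

We define $\omega$ by its continued fraction $[0;2,g_2,g_3,\dots]$. The convergents $k_n/s_n$ have $s_0=1$, $s_1=2$, and $s_n=g_ns_{n-1}+s_{n-2}$. For $n\ge2$, choose the least $g_n\ge n+3$ such that
$$|\zeta^{s_n}-w_n|<\mu_{n+1}/20,\qquad2^{s_n}>36/\mu_n. \tag{26}$$
This is possible by the density noted in Step 1. The first inequality also holds for $n=1$. As $g_2\ge5$, the irrational number $\alpha=1/\omega-1$ lies in $(1,6/5)$.

Let $n\ge2$ and $s\in\{s_n,s_n\pm s_{n-1}\}$. By (26), $\zeta^s$ is within $\mu_n/10$ of one of the points $w_n$, $w_nw_{n-1}^{\pm1}$. One of $w_n,w_{n-1}$ is $\mathbf 1$. By (22),
$$|\Phi(\zeta^s)-\Phi(w_j)|\le\mu_n/2, \tag{27}$$
where $j=n$ if $n$ is odd, and $j$ is one of $n-1,n$ if $n$ is even.

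*Step 4: The smallest elements of $K(t)$.* Let $\Delta_n=s_n\omega-k_n$. These numbers alternate in sign and tend to $0$. The standard continued fraction identities give $|\Delta_{n-1}|>5|\Delta_n|$ for $n\ge1$ and $s_n\ge5s_{n-1}$ for $n\ge2$. Also $\Delta_0=\omega$ and $\Delta_1=-\alpha\omega t_0$.

For $0<t<t_0$, let $n=n(t)$ be the least index with $\Delta_n\in I_t$. Then $n\ge2$. We claim that
$$s_n\in K(t)\subseteq\{s_n,s_n\pm s_{n-1}\}\cup[\tfrac32s_n,\infty). \tag{28}$$
The first assertion is clear. For the second, let $s\ge1$ and $s\omega-k\in I_t$. Consecutive convergents give a basis of $\mathbb Z^2$, so there are integers $y,y'$ with
$$s=ys_n+y's_{n-1},\qquad s\omega-k=y\Delta_n+y'\Delta_{n-1}.$$

If $y\le0$, then $y'\ge1$. In that case $s\omega-k$ has the sign of $\Delta_{n-1}$ and at least its modulus. This is impossible, since $I_t$ contains $0$ and omits $\Delta_{n-1}$. Hence $y\ge1$.

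Since $|\Delta_{n-1}|>\omega t$, every point of $I_t$ has modulus less than $\frac65|\Delta_{n-1}|$. Therefore $|y'|<(6+y)/5$. If $y=1$, then $|y'|\le1$. If $y\ge2$, then $s\ge(24y-6)s_n/25\ge\frac32s_n$. This proves (28).

Every $n\ge2$ equals $n(t)$ for some $t\in(0,t_0)$. Indeed, take the least $t$ with $\Delta_n\in I_t$. The points of $I_t$ then have modulus at most $\alpha|\Delta_n|$, so $I_t$ omits $\Delta_0,\dots,\Delta_{n-1}$. Omitting $\Delta_1$ means that $t<t_0$.

*Step 5: Proof of (20) and (21).* Let $0<t<t_0$ and $n=n(t)$. The terms of $\Psi_t$ with $s\ge\frac32s_n$ have total modulus at most $\frac{20}38^{-s_n}$.

Assume the hypothesis of (20). By (25) and (27), $\Phi(\zeta^s)\ge\mu_n/2$ for $s\in\{s_n,s_n\pm s_{n-1}\}$. Hence (28) gives
$$\Psi_t(\mathbf 1)\ge\tfrac12\mu_n4^{-s_n}-\tfrac{20}38^{-s_n}.$$
Every element of $K(t)$ is at least $\frac34s_n$, so $\Sigma=\sum_{s\in K(t)}4^{-s}$ satisfies $\Sigma^2\le\frac{16}98^{-s_n}$. For every $z\in\mathbb T^2$, (22) and (26) now give
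$$\begin{aligned}|z-\mathbf 1|^2+\Psi_t(z)&\ge|z-\mathbf 1|^2-5\Sigma|z-\mathbf 1|+\Psi_t(\mathbf 1)\\&\ge\Psi_t(\mathbf 1)-\tfrac{25}4\Sigma^2\\&\ge4^{-s_n}\big(\tfrac12\mu_n-18\cdot2^{-s_n}\big)>0.\end{aligned}$$
By (24), $G\ge0$ everywhere. This proves (20).

Assume instead that $|p-p_\nu|\le\rho_\nu$. Put $n=2\nu+1$, and choose $t$ with $n(t)=n$. By (25) and (27), $\Phi(\zeta^s)\le-\mu_n/2$ for $s\in\{s_n,s_n\pm s_{n-1}\}$. Thus
$$\Psi_t(\mathbf 1)\le-\tfrac12\mu_n4^{-s_n}+\tfrac{20}38^{-s_n}<0.$$
Let $N\to\infty$ along a sequence with $\zeta^N\to\mathbf 1$. The right side of (24) tends to $\Psi_t(\mathbf 1)$, so $G$ takes a negative value. This excludes $f_+$ and proves (21).

*Step 6: Conclusion.* For I, list all admissible pairs for which $(p_\nu-2\rho_\nu,p_\nu+2\rho_\nu)$ does not meet $C$. There are infinitely many, since $p_\nu=-1$ is allowed. Every $p\in C$ satisfies the hypothesis of (20). Since $C$ is closed, every $p\in[0,1]\setminus C$ satisfies that of (21).

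For II, let $j_1,j_2,\dots$ be a computable enumeration of an undecidable set $D$ of positive integers. Take $p_\nu=2^{-j_\nu}$ and $\rho_\nu=2^{-j_\nu-2}$. If $j\ne j_\nu$, then $|2^{-j}-p_\nu|\ge2\rho_\nu$. Hence a completely optimal policy exists for $p=2^{-j}$ exactly when $j\notin D$.

The conditions (26) compare algebraic numbers, so the $g_n$, and therefore $\alpha$, are computable. The $g_n$ are unbounded, so $\alpha$ is not quadratic, by Lagrange's theorem. Thus $1,\alpha,1/\alpha$ are linearly independent over $\mathbb Q$, and their rational linear combinations can be compared exactly.

For rational $p$ and $l$, the functions in Theorem 1 have rational values. Up to level $l$, their jumps lie in a computable finite list of such combinations. Hence $F(l)$ is computable. A computable upper bound for $l^*$ would then decide $D$, which is impossible. ∎

## 7. EXAMPLES

The first example shows that connectedness cannot be dropped from Theorem 4.

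EXAMPLE 1. Let $S_0=\{0\}$, $e(0)=0$, and $S_1=\{1,2,3\}$, with all running rewards equal to $1$. State $2$ returns to itself with probability $1/2$, and state $3$ returns to itself with probability $(1+p)/2$, where $0<p\le1/2$. Otherwise they exit. In state $1$, action $a$ leads to state $2$, while action $b$ leads to state $3$ or to the target with equal probabilities. For $f(1)=a$,
$$H_{1,b}(f,x)=\tfrac12(1+p)^{\lfloor x\rfloor-1},\qquad x\ge1.$$
Given $l\ge3$, a small $p$ makes $f$ optimal up to $2l$, with margin close to $1/2$. All nonzero transition probabilities are at least $1/4$. Nevertheless the ratio tends to infinity, so $f$ is not completely optimal.

The second example shows that the tolerance cannot decrease faster than exponentially, even with unit running rewards.

EXAMPLE 2. Apply Theorem 6 to (18), with $t_0=0$ and $u_n=4^{-n}-p2^{-n}$, where $p\in[0,1]$. Both decision functions are $(1,\eta)$-connected, with $\eta$ independent of $p$. Let $l\ge3$ be an integer and put $p=2^{-2l-1}$. Then $u_n\ge\frac124^{-n}$ for $n\le2l$. By (17), $f_+\in F(2l)$, and its margin is at least $2c^2\,16^{-l}$. Yet $u_n<0$ for large $n$, so $f_+$ is not completely optimal.

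## 8. SUMMARY

For finite systems, the infinite intersection in the existence condition of [1] can be replaced by the intersection up to level $2l$, provided the surviving decision functions are connected and have an explicit, exponentially small margin on $[l,2l]$. No arithmetic condition on the rewards is required. The test succeeds for almost every transition law, and at a polynomial level with high probability for uniformly random laws.

For rational data, a computable level valid for all systems exists exactly when the Positivity Problem is decidable. For one fixed set of computable rewards, no such level exists, even on a segment of strictly positive laws. On that segment, every closed set occurs as the set of laws admitting a completely optimal policy, for a suitable value of the reward parameter.

The explicit estimate does not cover reducible chains. The rewards in the undecidability result are specially constructed, and the case of algebraic irrational rewards is not settled here.
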